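\documentclass[11pt]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}

\newcommand{\mil}{\ensuremath{\mathbf{M}_{\rightarrow}}}
\newcommand{\QED}{\begin{center}Q.E.D.\end{center}}

\title{How many times do we need an assumption in a normal proof with sharing and few letters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Haeusler exhibited tautologies of purely implicational minimal logic whose normal Natural Deduction proofs repeat one assumption many times, and he suggested storing proofs as digraphs. For every fixed alphabet of at least two letters, we determine how many uses of one assumption a normal proof may still need when sub-derivations are shared and counted once. For tautologies of length $n$, the worst case is $\Theta(n^2/\log n)$ with two letters, $\Theta(n^5/\log^3 n)$ with three, $\Theta((n/\log n)^{49})$ with four, and $\Theta((n/\log n)^{2494651862209219})$ with five. With $k+1\ge 4$ letters the exponent is the width $b_k$ of the exact Kripke model for $k$ letters, and $b_{k+1}\ge 2^{b_k}$. The worst-case number of nodes is larger by a factor $\Theta(n)$. For cut-free Sequent Calculus with sharing and weakening, we prove the same upper bound on the number of nodes and, with $k+2$ letters, the lower bound $\Omega((n/\log n)^{b_k})$.
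\end{abstract}

\section{Introduction}

Deciding the tautologies of purely implicational minimal logic (\mil) is PSPACE-complete \cite{Statman}, so one expects some of them to have only huge proofs. For the usual calculi this is a theorem. Hrube\v{s} \cite{Hrubes} proved an exponential lower bound for intuitionistic Frege systems. Je\v{r}\'abek \cite{Jerabek17,Jerabek23} obtained such a bound for implicational formulas, and in particular for Natural Deduction with shared sub-derivations. These bounds rest on monotone circuit complexity, and their formulas contain more and more propositional letters.

Automatic provers usually look for normal or cut-free proofs. There a more elementary source of growth appears: the same assumption may have to be used again and again. Buss and Iemhoff \cite{BussIemhoff} studied such repetitions in connection with the depth of cut-free proofs. Haeusler \cite{Haeusler} counted them in the whole proof. For each $i$ he gave a tautology in $i+1$ letters whose normal proofs have at least $2^i$ occurrences of one assumption, although one occurrence is enough with Peirce's rule. He proposed digraphs in place of trees as a remedy. On his formulas the remedy works, for they have normal digraph proofs with $O(i)$ nodes.

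We ask how far this example can be improved if it has to survive sharing and may not bring in new letters. By Diego's theorem \cite{Diego}, a finite alphabet yields only finitely many formulas up to equivalence. This gives proofs with linearly many nodes, in which the sub-formulas are replaced one by one by fixed representatives. A normal proof cannot do this, since it contains only sub-formulas of its conclusion. In fact, normal trees may need exponential size with only two letters.

This article shows that, over any fixed alphabet, every tautology has a normal digraph proof of polynomial size, and it finds the exact order of growth. For tautologies of length $n$, the worst cases are as follows, up to factors that depend only on the number of letters.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{c|c|c}
letters & uses of one assumption & nodes\\ \hline
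$2$ & $n^2/\log n$ & $n^3/\log n$\\
$3$ & $n^5/\log^3 n$ & $n^6/\log^3 n$\\
$4$ & $(n/\log n)^{49}$ & $n\,(n/\log n)^{49}$\\
$k+1\ge4$ & $(n/\log n)^{b_k}$ & $n\,(n/\log n)^{b_k}$
\end{tabular}
\end{center}
Here $b_k$ is the width of the finite Kripke model behind Diego's theorem for $k$ letters (see \cite{Urquhart,deBruijn,RHJ}). We have $b_4=2\,494\,651\,862\,209\,219$ and $b_{k+1}\ge2^{b_k}$. From four letters on, the bound on uses is attained by formulas that need each assumption at most once with Peirce's rule, as in Haeusler's example. The model is well known, but we know of no earlier polynomial upper bound for normal digraphs over a fixed alphabet, nor of lower bounds of this kind.

Section~\ref{logic} defines digraph proofs and recalls the model. Section~\ref{formulas} introduces our formulas and gives their classical proofs. Section~\ref{bounds} proves the matching upper and lower bounds, and section~\ref{sequents} deals with cut-free Sequent Calculus.

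\section{The logic \mil{} with finitely many letters}\label{logic}

Formulas are built from letters by $\to$, which associates to the right. The \emph{length} $|\alpha|$ is the number of letter occurrences in $\alpha$. Every formula has the form $\alpha_1\to\cdots\to\alpha_a\to r$ with $a\ge0$ and $r$ a letter. The $\alpha_i$ are its \emph{antecedents} and $r$ is its \emph{head}. For a list $\Delta=\beta_1,\ldots,\beta_c$, possibly empty, $\Delta\to\gamma$ stands for $\beta_1\to\cdots\to\beta_c\to\gamma$. We use intuitionistic Kripke semantics, for which the rules $\to$-Intro and $\to$-Elim of \cite{Prawitz} are sound and complete.

Our digraphs are the dag-like derivations of Gordeev and Haeusler, in the formulation of \cite{Jerabek23}. A \emph{derivation} is a finite acyclic digraph with nodes labelled by formulas. Each node $N$ is of one of three kinds and has a set $O(N)$ of open assumptions.
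\begin{itemize}
\item $N$ is an assumption $\alpha$. Then $O(N)=\{\alpha\}$.
\item $N$ is labelled $\alpha\to\beta$ and comes by $\to$-Intro from a node $M$ labelled $\beta$. Then $O(N)=O(M)\setminus\{\alpha\}$.
\item $N$ is labelled $\beta$ and comes by $\to$-Elim from a major premise $M$ labelled $\alpha\to\beta$ and a minor premise $M'$ labelled $\alpha$. Then $O(N)=O(M)\cup O(M')$.
\end{itemize}
Every node except one, the root, is a premise of at least one inference, and it may be a premise of many. The label of $N$ is a consequence of $O(N)$. A \emph{proof} is a derivation whose root has no open assumptions. It is \emph{normal} if no major premise comes from an $\to$-Intro. A node is \emph{above} $N$ if it is reached from $N$ by passing to premises one or more times. If one prefers to mark which occurrences each rule discharges, erasing the marks gives a proof in our sense, so our lower bounds still apply.

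Let $N$ be a node of a normal derivation that does not come from an $\to$-Intro. Following major premises from $N$ leads to an assumption $\xi$, and we say that $N$ \emph{applies} $\xi$. If $N$ is labelled by a letter, this letter is the head of $\xi$. The minor premises met on the way are then labelled by the antecedents of $\xi$, and we call them the \emph{arguments} of $N$. In this case $O(N)$ consists of $\xi$ and the open assumptions of the arguments.

\begin{definition}
A \emph{use} of $\xi$ in a normal proof is a node that applies $\xi$ and is a minor premise or the premise of an $\to$-Intro.
\end{definition}

In a tree, the uses of $\xi$ correspond one-to-one to its assumption occurrences, which are what \cite{Haeusler} counts. In a digraph, they are the applications of $\xi$ that are actually stored.

We now recall the exact model for a finite set $L$ of letters \cite{deBruijn,RHJ}. A world is a pair $(Y,V)$, where $Y$ is the set of its strict successors and $V\subseteq L$ is its valuation. A set $X$ of worlds is \emph{closed} if $(Y,V)\in X$ implies $Y\subseteq X$. Let $T(X)$ be the set of letters true throughout $X$, with $T(\emptyset)=L$. The model $U(L)$ is the least set such that
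\[
(Y,V)\in U(L)\quad\text{whenever $Y\subseteq U(L)$ is finite and closed, and } V\subsetneq T(Y).
\]
For $w=(Y,V)$ we write $w\preceq u$ if $u=w$ or $u\in Y$. Valuations increase strictly along this order, so downward induction on $|V|$ shows that $U(L)$ is finite. For $J\subseteq L$, the worlds where all letters of $J$ hold form a copy of $U(L\setminus J)$, as one sees by erasing $J$ from the valuations. The next lemma is known, and we prove it to keep the article self-contained.

\begin{lemma}\label{delta}
For every $w\in U(L)$ there is a formula $\delta_w$ in the letters of $L$ that fails exactly at the worlds $u\preceq w$.
\end{lemma}

\begin{proof}
Let $Th(w)$ be the set of formulas true at $w=(Y,V)$, and choose $r\in T(Y)\setminus V$. As the model is finite, there is a finite list $\Lambda\subseteq Th(w)$ such that every world satisfying $\Lambda$ satisfies $Th(w)$. Put $\delta_w=\Lambda\to r$. Suppose that $z$ satisfies $\Lambda$ but not $r$. If $\alpha$ fails at $w$, then $\alpha\to r$ holds at $w$, hence at $z$, and so $\alpha$ fails at $z$. Thus $Th(z)=Th(w)$. It follows that $\delta_w$ fails at $u$ if and only if $Th(z)=Th(w)$ for some $z\succeq u$.

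It remains to see that worlds $(Y,V)$ and $(Z,V)$ with the same theory are equal. We use downward induction on $|V|$. For $y\in Y$, the formula $\delta_y$ fails at both worlds, so some $z\succeq(Z,V)$ has the theory of $y$. The valuation of $y$ is larger than $V$. Hence $z\in Z$, and $z=y$ by the inductive hypothesis. So $Y\subseteq Z$, and $Z\subseteq Y$ by symmetry.
\end{proof}
\QED

The \emph{boundary} of a closed set $X$ is the antichain of maximal worlds outside it:
\[
\partial X=\{(Y,V)\notin X : Y\subseteq X\}.
\]
From now on $P$ is a fixed set of $k\ge1$ letters, and all asymptotic constants may depend on $k$. Let $b_k$ be the number of worlds of $U(P)$ with empty valuation, and let $h_k$ be the number of closed subsets of $U(P)$. The worlds with empty valuation correspond to the closed sets $Y$ with $T(Y)\neq\emptyset$. Inclusion and exclusion gives
\[
b_k=\sum_{j=1}^{k}(-1)^{j+1}\binom{k}{j}h_{k-j}.
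\]
The model for no letters is empty, that for one letter is a point, and that for two letters consists of a point and two chains of two points. So $h_0=1$, $h_1=2$ and $h_2=18$. It is known that $h_3=623\,662\,965\,552\,330$ (see \cite{deBruijn,RHJ}). Therefore
\[
b_1=1,\qquad b_2=3,\qquad b_3=49,\qquad b_4=2\,494\,651\,862\,209\,219 .
\]
The worlds with empty valuation form an antichain, so $b_{k+1}\ge h_k\ge2^{b_k}$. Put
\[
g_k(n)=n^{t_k}\Bigl(\frac{n}{\log n}\Bigr)^{b_k},\qquad\text{where $t_k=k$ for $k\le2$ and $t_k=0$ for $k\ge3$.}
\]

\begin{lemma}\label{width}
The largest antichain of $U(P)$ has $b_k$ elements. Moreover:
\begin{enumerate}
\item some closed set $X\subseteq U(P)$ has $|\partial X|=b_k$ and $|T(X)|=t_k$;
\item every closed set $X\subseteq U(P)$ satisfies $n^{|T(X)|}(n/\log n)^{|\partial X|}=O(g_k(n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w=(Y,V)$, let $\pi(w)=w$ if $V=\emptyset$, and $\pi(w)=(Y\cup\{w\},\emptyset)$ otherwise. Two worlds with the same image are comparable. So $\pi$ embeds every antichain in the antichain of worlds with empty valuation.

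For item 1, take $X=\emptyset$ if $k\le2$. Then $|\partial X|=2^k-1=b_k$ and $T(X)=P$. If $k\ge3$, take the set of all worlds with non-empty valuation.

Item 2 is now clear if $k\le2$ or $T(X)=\emptyset$. Let $k\ge3$ and $p\in T(X)$. For $w\in\partial X$, at most one strict successor of $\pi(w)$ falsifies $p$. For each ordered pair $(r,s)$ of distinct letters other than $p$, put $u=(\emptyset,\{r,s\})$ and consider the two closed sets
\[
Z=\{u,(\emptyset,\{r\})\}\qquad\text{and}\qquad Z=\{u,(\{u\},\{r\})\}.
\]
They yield $2(k-1)(k-2)$ different worlds $(Z,\emptyset)$, each with two strict successors falsifying $p$. None of them is in $\pi(\partial X)$. Hence
\[
|\partial X|+|T(X)|\le b_k-2(k-1)(k-2)+k\le b_k-1,
\]
and $n^{b_k-1}=O(g_k(n))$.
\end{proof}
\QED

\section{Needing many uses in spite of sharing}\label{formulas}

Haeusler's formulas are $\rho_i\to C$, where $\rho_0=C$ and
\[
\rho_{i+1}=(((D_{i+1}\to\rho_i)\to D_{i+1})\to D_{i+1})\to\rho_i .
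\]
A normal derivation of constant size, ending with an $\to$-Elim, obtains $\rho_i$ from two occurrences of $\rho_{i+1}$. Stacking these derivations doubles a tree at every step. In a digraph the two occurrences are one node, so $O(i)$ nodes are enough.

For trees, new letters are not needed either. Let $\zeta=p\to p\to q$, $\eta_0=p$ and $\eta_{i+1}=(\eta_i\to q)\to p$. We claim that a normal tree deriving $q$ from $\zeta,\eta_i,\ldots,\eta_\ell$ has at least $2^i$ occurrences of $\zeta$. Its root applies $\zeta$, which settles $i=0$. If $i>0$, each of the two arguments applies some $\eta_j$ with $j\ge i$, and so contains a derivation of $\eta_{j-1}\to q$. Either this derivation ends with an $\to$-Intro, and the claim for $i-1$ applies, or it applies $\zeta$ and $j=i=1$. This proves the claim. Thus the tautology $\zeta\to\eta_\ell\to q$, of length $2\ell+5$, needs $2^\ell$ occurrences in a normal tree. Again, sharing removes the growth.

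To defeat sharing, we force the uses of one assumption to have different sets of open assumptions. Each world of a boundary $\partial X$ will have to be excluded by its own assumption. This assumption comes in $m$ equivalent versions, and the proof must deal with every combination of versions. We also add chains of formulas like the $\eta_i$, and the proof must deal with every combination of positions in them.

Fix a closed set $X\subsetneq U(P)$. Let $b=|\partial X|\ge1$ and $T(X)=\{p_1,\ldots,p_t\}$, where $t=|T(X)|$. Take one new letter $q$, also written $p_{t+1}$. For $w\in\partial X$ put $\theta_w=q\to\delta_w$, with $\delta_w$ given by lemma~\ref{delta} for $U(P)$. Let $\Lambda$ be the list of all the $\theta_w$.

\begin{definition}\label{family}
Let $\ell\ge1$ and $m\ge2$, and let $\tau_1,\ldots,\tau_m$ be $m$ distinct formulas in the letter $q$ alone, as short as possible. For $w\in\partial X$, $1\le j\le m$ and $0\le s\le t$, put
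\begin{eqnarray*}
\psi_{w,j} &=& \tau_j\to\theta_w,\\
\chi_w &=& (\psi_{w,1}\to q)\to\cdots\to(\psi_{w,m}\to q)\to q,\\
\xi^s_0 &=& p_{s+1},\\
\xi^s_{i+1} &=& \Lambda\to p_s\to(\xi^s_i\to q)\to p_{s+1},
\end{eqnarray*}
where the antecedent $p_s$ is omitted if $s=0$. Finally, put
\[
\varphi_{\ell,m}=(\chi_w)_{w\in\partial X}\to\xi^0_\ell\to\cdots\to\xi^t_\ell\to q .
\]
\end{definition}

The formula $\chi_w$ is the usual implicational substitute for the disjunction of the $\psi_{w,j}$, used for instance in \cite{Jerabek23}.

\begin{lemma}\label{taut}
$\varphi_{\ell,m}$ is a tautology of length $O(\ell+m\log m)$ in the letters of $P\cup\{q\}$.
\end{lemma}

\begin{proof}
The formulas of each length in one letter are counted by the Catalan numbers, so $|\tau_j|=O(\log m)$. This gives the length.

We show $\Lambda,\xi^0_{i_0},\ldots,\xi^t_{i_t}\vdash q$ by induction on $i_0+\cdots+i_t$. For each $s$ with $i_s>0$, the inductive hypothesis shows that these assumptions derive $\xi^s_{i_s-1}\to q$. So they derive $p_1,\ldots,p_{t+1}$, one after the other. Next, $q\vdash\tau_j$, and hence $\psi_{w,j}\vdash\theta_w$. Therefore $\Delta,\theta_w\vdash q$ implies $\Delta,\chi_w\vdash q$, for any $\Delta$. Replacing each $\theta_w$ by $\chi_w$ in this way proves $\varphi_{\ell,m}$.
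\end{proof}
\QED

Consider now Peirce's rule, which infers $C$ from a derivation of $C$ and discharges $C\to D$. Let $t=0$ and $\ell=1$, so that $\xi^0_1=\Lambda\to(q\to q)\to q$. Apply $\xi^0_1$ to the assumptions $\theta_w$ and to the proof of $q\to q$. The conclusion is $q$, and each $\theta_w$ has the form $q\to D$, so $b$ applications of Peirce's rule discharge them all. Introductions then give $\varphi_{1,m}$. This classical proof uses each assumption at most once, and its number of nodes does not depend on $m$. We shall see that in \mil{} every normal digraph proof of the same formula has at least $m^b$ uses of $\xi^0_1$.

\section{Exact bounds for uses of assumptions in \mil}\label{bounds}

Proposition~\ref{upper} builds a normal digraph proof of any tautology in $k+1$ letters. Theorem~\ref{lower} shows that the formulas of definition~\ref{family} admit nothing essentially better. The idea of the upper bound is to forget almost all assumptions. If the current assumptions define the closed set $X$, it is enough to remember one assumption failing at each world of $\partial X$, and $|T(X)|$ further assumptions that guarantee termination.

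Fix a tautology $\varphi$ of length at most $n$, with head $q$ and with letters in $L=P\cup\{q\}$, where $q\notin P$. Until the end of the proof of proposition~\ref{upper} we work in $U(L)$.

\begin{definition}
An occurrence of a sub-formula in $\varphi$ is a \emph{slot} if it is an antecedent of $\varphi$, or an antecedent of an antecedent of a slot. A formula is \emph{available} in a closed set $X$ if it occupies a slot such that this slot and all slots containing it hold throughout $X$. A formula is a \emph{first witness} for a world $w$ if it fails at $w$ and occupies a slot such that all slots properly containing it hold at $w$.
\end{definition}

The slots and their antecedents all have different letter occurrences as heads, so there are at most $n$ of them altogether.

\begin{lemma}\label{witness}
Each world has $O(n/\log n)$ different formulas as first witnesses.
\end{lemma}

\begin{proof}
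For each first witness for $w$, choose a slot as in the definition. None of these slots properly contains another, for it would both hold and fail at $w$. So their lengths add up to at most $n$. With $c=4(k+1)$, there are at most $c^a$ formulas of length $a$. Hence $O(\sqrt n)$ of the witnesses have length at most $\frac12\log_c n$, and at most $2n/\log_c n$ are longer.
\end{proof}
\QED

The following fact is immediate from the Kripke clause for $\to$ and persistence.

\begin{fact}\label{root}
Let $(X,V)$ be a world. If $\gamma$ holds throughout $X$ and fails at $(X,V)$, then its antecedents hold at $(X,V)$ and throughout $X$, and its head belongs to $T(X)\setminus V$.
\end{fact}

\begin{proposition}\label{upper}
For fixed $k\ge1$, every tautology $\varphi$ of length at most $n$ in at most $k+1$ letters has a normal digraph proof with $O(n\,g_k(n))$ nodes in which each assumption has $O(g_k(n))$ uses.
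\end{proposition}

\begin{proof}
Let $X_0$ be the closed set of worlds that satisfy all antecedents of $\varphi$. Since $\varphi$ is a tautology, $q\in T(X_0)$. For each $w\notin X_0$, fix an antecedent $f_0(w)$ of $\varphi$ that fails at $w$. A \emph{state} is a tuple $S=(X,f,\gamma_1,\ldots,\gamma_d)$ with the following properties.
\begin{enumerate}
\item $X\subseteq X_0$ is closed, and $d=|T(X)|$.
\item The function $f$ assigns to each $w\in\partial X$ a first witness for $w$ that is available in $X$. If $w\notin X_0$, then $f(w)=f_0(w)$.
\item The formulas $\gamma_1,\ldots,\gamma_d$ are available in $X$, their heads $r_1,\ldots,r_d$ enumerate $T(X)$, and $\gamma_i$ fails at the world $w_i=(X,\{r_1,\ldots,r_{i-1}\})$.
\end{enumerate}
Let $F(S)$ consist of the values of $f$ and the formulas $\gamma_i$.

Suppose that $X$ and $f$ satisfy 1 and 2. Suppose also that $\gamma_1,\ldots,\gamma_i$, with $i\ge0$, are available in $X$ and fail at $w_1,\ldots,w_i$ respectively. By fact~\ref{root}, their heads are distinct members of $T(X)$. If $i<d$, then $w_{i+1}$ is a world of $\partial X$, and we may put $\gamma_{i+1}=f(w_{i+1})$. Repeating this step gives a state, the \emph{completion} of $(X,f,\gamma_1,\ldots,\gamma_i)$.

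For each state $S$ and $1\le i\le d$, we construct one node $N(S,i)$, labelled $r_i$, with open assumptions in $F(S)$. The recursion is on
\[
(|X|,|\gamma_1|,\ldots,|\gamma_d|,i),
\]
ordered lexicographically. The node applies $\gamma_i$, so we must supply an argument for each antecedent $\alpha=\Delta\to r$ of $\gamma_i$, where $r$ is a letter. By fact~\ref{root}, $\alpha$ holds at $w_i$ and throughout $X$. Fix a slot showing that $\gamma_i$ is available in $X$. The members of $\Delta$ occupy slots inside it, and all slots properly containing these hold throughout $X$. We choose a state $S'$ according to three cases.

\emph{Case 1: some member of $\Delta$ fails somewhere in $X$.} Let $X'\subsetneq X$ be the set of worlds of $X$ that satisfy $\Delta$. It is closed, $r\in T(X')$, and all members of $F(S)\cup\Delta$ are available in $X'$. Let $w\in\partial X'$. If $w\notin X$, then $w\in\partial X$, and we put $f'(w)=f(w)$. If $w\in X$, let $f'(w)$ be a member of $\Delta$ that fails at $w$. It is a first witness for $w$, since the slots properly containing it hold throughout $X$. Let $S'$ be the completion of $(X',f')$. Here $|X|$ decreases.

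\emph{Case 2: $\Delta$ holds throughout $X$, but some $\beta\in\Delta$ fails at $w_i$.} Then $r\in T(X)$, and $\beta$ is available in $X$. Let $S'$ be the completion of $(X,f,\gamma_1,\ldots,\gamma_{i-1},\beta)$. Here $|\gamma_i|$ decreases and the earlier coordinates stay the same.

\emph{Case 3: $\Delta$ holds at $w_i$.} Then $r\in\{r_1,\ldots,r_{i-1}\}$. Let $S'=S$. Here the index of $r$ is smaller than $i$.

In each case $r$ is the $i'$-th head of $S'$ for some $i'$, the node $N(S',i')$ is already constructed, and $F(S')\subseteq F(S)\cup\Delta$. From this node, one $\to$-Intro for each member of $\Delta$ gives a node labelled $\alpha$ with open assumptions in $F(S)$. We take a new assumption node $\gamma_i$ and eliminate its antecedents with these arguments. The result is $N(S,i)$. No major premise comes from an introduction.

Let $S_0$ be the completion of $(X_0,f_0)$, with $f_0$ restricted to $\partial X_0$. All members of $F(S_0)$ are antecedents of $\varphi$, and one of the nodes $N(S_0,i)$ is labelled $q$. We introduce the antecedents of $\varphi$ below this node and keep only the resulting root and the nodes above it. This is a normal proof of $\varphi$.

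It remains to count. Every use of a formula $\gamma$ is a node $N(S,i)$ with $\gamma_i=\gamma$. The number of choices for $X$ and $i$ is bounded in terms of $k$, so fix them. The worlds satisfying $q$ form a copy of $U(P)$ that contains $X_0$. In this copy $X$ becomes a closed set $\bar X$, with $d=|T(\bar X)|+1$ and $|\partial X\cap X_0|\le|\partial\bar X|$. The function $f$ is prescribed outside $X_0$, so by lemma~\ref{witness} there are $O((n/\log n)^{|\partial\bar X|})$ choices for it. There are at most $n^{d-1}$ choices for the formulas $\gamma_j$ with $j\ne i$. By lemma~\ref{width}, there are thus $O(g_k(n))$ pairs $(S,i)$ with $\gamma_i=\gamma$.

Each such pair creates one node for $\gamma$, one for each antecedent of $\gamma$, and one for each antecedent of these antecedents. Summed over all slots $\gamma$, these numbers give at most $2n$. So the proof has $O(n\,g_k(n))$ nodes.
\end{proof}
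\QED

We return to the notation of section~\ref{formulas}.

\begin{theorem}\label{lower}
Every normal digraph proof of $\varphi_{\ell,m}$ has at least $\ell^{\,t+1}m^b$ nodes and at least $\ell^{\,t}m^b$ uses of $\xi^t_1$.
\end{theorem}

\begin{proof}
Fix such a proof. Choose $i_0,\ldots,i_t\in\{1,\ldots,\ell\}$, and choose $j_w\in\{1,\ldots,m\}$ for each $w\in\partial X$. We shall find a use of $\xi^t_{i_t}$ whose open assumptions determine all these choices. Put
\[
\Gamma=\{\chi_w,\ \psi_{w,j_w} : w\in\partial X\}\ \cup\ \{\xi^s_i : 0\le s\le t,\ i_s\le i\le\ell\}.
\]
Call a node \emph{good} if it is labelled $q$ and its open assumptions are in $\Gamma$. We first observe:
\begin{quote}
$(*)$ Let $\Delta$ be a list of members of $\Gamma$. If $M$ is labelled $\Delta\to q$ and $O(M)\subseteq\Gamma$, then $M$ is good or there is a good node above $M$.
\end{quote}
This is clear if $\Delta$ is empty. Otherwise, suppose that $M$ applies some $\gamma\in\Gamma$. Then $\gamma$ has head $q$, and its last antecedent is the last member of $\Delta$. The members of $\Gamma$ with head $q$ are the $\chi_w$ and the $\xi^t_i$. The last antecedent of each has exactly one antecedent, whereas every member of $\Gamma$ has at least two. This is a contradiction. So $M$ comes from an $\to$-Intro, whose premise again has its open assumptions in $\Gamma$, and $(*)$ follows by induction on the length of $\Delta$.

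By $(*)$ applied to the root, there is a good node. Choose a good node $N$ with no good node above it. Let $M$ be $N$ or a node above $N$, and suppose that $M$ is labelled by a letter and $O(M)\subseteq\Gamma$. Then $M$ applies a member of $\Gamma$. We can exclude three possibilities.
\begin{itemize}
\item If $M$ applies $\chi_w$, it has an argument labelled $\psi_{w,j_w}\to q$.
\item If $M$ applies $\psi_{w,j_w}=\tau_{j_w}\to q\to\delta_w$, it has an argument labelled $q$.
\item If $M$ applies $\xi^s_i$ with $i>i_s$, it has an argument labelled $\xi^s_{i-1}\to q$.
\end{itemize}
In each case $(*)$ gives a good node above $N$. Hence $M$ applies one of the formulas $\xi^s_{i_s}$.

In particular, $N$ applies $\xi^t_{i_t}$. It is a use of this formula, since a letter cannot be a major premise. If $t>0$, the argument of $N$ labelled $p_t$ applies $\xi^{t-1}_{i_{t-1}}$, and we can go on in the same way down to $s=0$. Thus
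\begin{equation}\label{chains}
\xi^s_{i_s}\in O(N)\qquad(0\le s\le t).
\end{equation}

Now consider the model $U(P)$ with $q$ made true everywhere. All $\tau_j$, $\chi_w$ and $\xi^t_i$ hold everywhere, as their head is $q$. Every world outside $X$ lies below or at a world of $\partial X$, so $\Lambda$ holds only at worlds of $X$, where $p_1,\ldots,p_t$ are true. Therefore all $\xi^s_i$ with $i\ge1$ hold everywhere. Since $\partial X$ is an antichain, $\theta_w$ and the $\psi_{w,j}$ fail at $w$ and hold at the other worlds of $\partial X$. So $\psi_{w,j_w}$ is the only member of $\Gamma$ that fails at $w$. But $N$ has an argument labelled $\theta_w$, so $\theta_w$ is a consequence of $O(N)$. We conclude that
\begin{equation}\label{versions}
\psi_{w,j_w}\in O(N)\qquad(w\in\partial X).
\end{equation}

If $j\ne j_w$, then $\psi_{w,j}\notin\Gamma$, because it fails at $w$ and differs from $\psi_{w,j_w}$. If $1\le i<i_s$, then $\xi^s_i\notin\Gamma$. Indeed, its first antecedent has its head in $P$, unlike those of the formulas $\chi$ and $\psi$, and it differs from the formulas $\xi$ in $\Gamma$ by its head or its length. By (\ref{chains}) and (\ref{versions}), $i_s$ is therefore the least $i\ge1$ with $\xi^s_i\in O(N)$, and $j_w$ is the only $j$ with $\psi_{w,j}\in O(N)$.

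So the $\ell^{\,t+1}m^b$ choices give different nodes $N$. The $\ell^{\,t}m^b$ choices with $i_t=1$ give uses of $\xi^t_1$.
\end{proof}
\QED

\begin{corollary}\label{main}
Fix $k\ge1$. Among the tautologies of length at most $n$ in at most $k+1$ letters, the worst-case number of uses of one assumption needed by a normal digraph proof is $\Theta(g_k(n))$. The worst-case number of nodes needed is $\Theta(n\,g_k(n))$. The lower bound on uses holds for an assumption that depends only on $k$.
\end{corollary}

\begin{proof}
The upper bounds are proposition~\ref{upper}. For the lower bounds, take $X$ as in item 1 of lemma~\ref{width}, so that $b=b_k$ and $t=t_k$. Put $\ell=\lfloor cn\rfloor$ and $m=\lfloor cn/\log n\rfloor$. By lemma~\ref{taut}, $|\varphi_{\ell,m}|\le n$ for a small constant $c>0$ and all large $n$. Apply theorem~\ref{lower}, and note that $\xi^t_1$ depends on neither $\ell$ nor $m$.
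\end{proof}
\QED

For $k\ge3$ we have $t_k=0$, so the bound on uses is already attained with $\ell=1$. These are the formulas whose classical proofs were given in section~\ref{formulas}.

\section{Sharing in Sequent Calculus for \mil}\label{sequents}

A lower bound for normal proofs does not automatically hold for cut-free proofs, because the left rule can derive a consequence of an assumption once and keep it. We therefore treat them separately. We use the calculus with repetition of the principal formula from \cite{Haeusler}, without its bookkeeping for counter-models. We add weakening, which allows more sequents to be shared. The left side of a sequent is a set, the axioms are $\Sigma,r\Rightarrow r$ with $r$ a letter, and the rules are
\[
\frac{\Sigma\Rightarrow\gamma}{\Sigma,\Sigma'\Rightarrow\gamma}
\qquad
\frac{\Sigma,\alpha\Rightarrow\beta}{\Sigma\Rightarrow\alpha\to\beta}
\qquad
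\frac{\Sigma\Rightarrow\alpha\qquad\Sigma,\beta\Rightarrow\gamma}{\Sigma\Rightarrow\gamma}\ (\alpha\to\beta\in\Sigma).
\]
They are weakening, $\to$-right, and $\to$-left with principal formula $\alpha\to\beta$. Proofs are again digraphs.

\begin{theorem}\label{seq}
Fix $k\ge1$. In this calculus:
\begin{enumerate}
\item every tautology of length at most $n$ in $k+1$ letters has a proof with $O(n\,g_k(n))$ sequents;
\item for all large $n$, some tautology of length at most $n$ in $k+2$ letters needs $\Omega((n/\log n)^{b_k})$ different $\to$-left inferences with the same principal formula.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, follow the recursion of proposition~\ref{upper}, deriving $F(S)\Rightarrow r_i$ in place of $N(S,i)$. For an antecedent $\alpha=\Delta\to r$ of $\gamma_i$, weakening and $\to$-right lead from $F(S')\Rightarrow r$ to $F(S)\Rightarrow\alpha$. One further weakening and one $\to$-left for each antecedent then reduce $F(S)\Rightarrow r_i$ to an axiom. The count changes only by a constant factor.

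For item 2, let $B$ be an antichain of $b_k$ worlds in $U(P)$, and take two new letters $q$ and $z$. Let $\tau_1,\ldots,\tau_m$ now be distinct formulas in $z$ alone, of length $O(\log m)$. For $w\in B$ and $1\le j\le m$, redefine
\begin{eqnarray*}
\psi_{w,j} &=& z\to\tau_j\to\delta_w,\\
\chi_{w,j} &=& (\psi_{w,j}\to q)\to\cdots\to(\psi_{w,m}\to q)\to q,\\
\alpha &=& \bigl((z\to\delta_w)_{w\in B}\to z\bigr)\to z,\\
\xi &=& \alpha\to q .
\end{eqnarray*}
Each $\psi_{w,j}$ derives $z\to\delta_w$, and the latter formulas together derive $\alpha$. As in lemma~\ref{taut}, it follows that $(\chi_{w,1})_{w\in B}\to\xi\to q$ is a tautology of length $O(m\log m)$. Fix a proof of it, choose $j_w\in\{1,\ldots,m\}$ for each $w\in B$, and put
\[
\Gamma=\{\xi\}\cup\{\psi_{w,j_w} : w\in B\}\cup\{\chi_{w,j} : w\in B,\ j\le j_w\}.
\]
Call a sequent \emph{good} if it is $\Sigma\Rightarrow\Delta\to q$, with all members of $\Sigma$ and $\Delta$ in $\Gamma$. The end sequent is good, so the proof contains a good sequent $\Sigma\Rightarrow\Delta\to q$ with no good premise. It is not an axiom, since $q\notin\Gamma$. It does not come from weakening or $\to$-right, whose premise would be good. So it comes from $\to$-left.

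The principal formula is not $\chi_{w,j}$, for the right premise would be good if $j<j_w$, and the left one if $j=j_w$. It is not $\psi_{w,j_w}$, for the left premise $\Sigma\Rightarrow z$ fails in the one-world model where only $q$ is true. Hence it is $\xi$, and $\Sigma\Rightarrow\alpha$ is valid.

Given $w\in B$, take the worlds $u\succeq w$ of $U(P)$, make $q$ and $z$ true in them, and add a new root where only $q$ is true. At this root $z\to\delta_w$ fails, and $z$ holds at every other world. So the antecedent of $\alpha$ holds at the root, and $\alpha$ fails there. All members of $\Gamma$ other than $\psi_{w,j_w}$ hold at the root, because $B$ is an antichain. Therefore $\psi_{w,j_w}\in\Sigma$. No $\psi_{w,j}$ with $j\ne j_w$ is in $\Gamma$, so $\Sigma$ determines every $j_w$. We have found $m^{b_k}$ different inferences with principal formula $\xi$, and it remains to take $m=\lfloor cn/\log n\rfloor$ for a small constant $c>0$.
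\end{proof}
\QED

\section{Conclusion}

Haeusler's example raises the question of how much repetition is left once normal proofs are stored as digraphs. For a fixed alphabet, corollary~\ref{main} answers it up to a constant factor. Sharing always brings the number of uses down to a polynomial, while trees may be exponential with two letters. The degree, however, is $49$ for four letters and exceeds $10^{15}$ for five. As the degrees are unbounded, no polynomial bound holds if the number of letters tends to infinity with the length, however slowly.

The formulas also show a designer of provers where the cost comes from. A normal proof has to keep apart assumptions that are equivalent but written differently, and no merging of equal sub-derivations identifies them. The bounds concern normal and cut-free proofs only: with lemmas, Diego's theorem gives linearly many nodes for every fixed alphabet. For cut-free Sequent Calculus with $v\ge4$ letters, theorem~\ref{seq} places the exponent of the number of sequents between $b_{v-2}$ and $b_{v-1}+1$. We have not determined its exact value.

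\end{document}
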